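# Neurons, bits, and optimal low-rate autoencoders for uniform data on the hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract** We study autoencoders that reconstruct a uniformly random vector of the $n$-dimensional hypercube under the Hamming distance. The input is read by $p$ neurons, each of which quantizes a fixed weighted sum of the inputs into intervals, using $N=o(n)$ bits in total. The weights, the depth of the circuit, and the decoder are unrestricted. Let $r=p+2N/\log_2(n/N)$. We prove that the expected distortion is at least $n/2-(1+o(1))\sqrt{nr/(2\pi)}$, and that a one-layer encoder attains this value whenever $r\to\infty$ or $r/p\to1$. Thus one neuron is worth $\frac12\log_2(n/N)$ bits of precision. In particular, majority votes on disjoint blocks are asymptotically optimal among all encoders made of $p=o(n)$ threshold gates, of any depth. They remain so if each neuron may output $o(\log(n/p))$ bits. We also obtain the corresponding law for linear encoders, optimized over all finite fields and finite abelian groups.

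**Keywords** Autoencoders · Threshold circuits · Quantization · Rate-distortion theory

**Mathematics Subject Classification (2020)** 68T07 · 94A34 · 68Q06

## 1 Introduction

The hidden layer of an autoencoder can restrict the flow of information in two ways. In a real linear autoencoder it limits the number of *dimensions*, and the optimum is given by principal component analysis [4]. In the unrestricted Boolean autoencoder of Baldi [3] it limits the number of *bits*. The optimum is then a clustering of the hypercube, whose value on uniform data is given by rate-distortion theory [7].

An encoder built from threshold gates, or from neurons of finite precision, is subject to both limits at once. Threshold gate autoencoders and their mixed and multilayer variants were proposed in [3] as a way to understand non-linear and deep architectures. The question of how well the best such circuit can perform was not addressed there. Counting dimensions does not answer it, since one neuron of unlimited precision can store the entire input. Counting bits does not answer it either, since a neuron is far from an arbitrary Boolean function.

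Here we answer the question for uniform data at low rates. With $p$ neurons and $N=o(n)$ bits, the best possible improvement over blind guessing is governed by the single number

$$r=p+\frac{2N}{\log_2(n/N)}.$$

Up to a rounding of $r$ by at most one, the improvement is asymptotic to $\sqrt{nr/(2\pi)}$. Depth and skip connections do not change this leading term. The main work is the impossibility statement, which holds for all real weights and all decoders.

## 2 The finite precision autoencoder problem

### 2.1 Definitions

Let $x$ be uniformly distributed on $\mathbb H^n=\{-1,1\}^n$. A *$(p,N)$-encoder* $B$ computes $h=(h_1,\dots,h_p)$ from $x$ and is specified as follows.

1. Neuron $j$ has a weight vector $c_j\in\mathbb R^n$ and an integer number of levels $k_j\ge2$.
2. The levels satisfy $\sum_j\log_2k_j\le N$. In particular $p\le N$.
3. For each value of $h_{<j}=(h_1,\dots,h_{j-1})$, neuron $j$ has a partition of $\mathbb R$ into at most $k_j$ labeled intervals.
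4. The output $h_j$ is the label of the interval that contains $\langle c_j,x\rangle$.

The encoder has *one layer* if the partitions do not depend on $h_{<j}$. A *decoder* is any function $A$ of $h$ with values in $\mathbb H^n$. With $\Delta$ the Hamming distance, the distortion $E$ and the *overlap* $\rho$ are

$$E(A,B)=\mathbb E\,\Delta\big(x,A\circ B(x)\big)=\frac{n-\rho(A,B)}2,\qquad \rho(A,B)=\mathbb E\,\langle x,A\circ B(x)\rangle .$$

The definition covers every feedforward network in which the units connected to the input are $p$ neurons with monotone activations taking $k_1,\dots,k_p$ values. Examples are threshold gates, rounded sigmoids and rounded rectified linear units. Indeed, list these neurons in topological order. Whatever neuron $j$ receives from the rest of the network is a function of $h_{<j}$, and only shifts its partition. The other units may be arbitrary in number and kind.

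The restriction to intervals is essential. A generic weighted sum is injective on $\mathbb H^n$, so a neuron with an arbitrary activation could compute any function.

Throughout we write

$$\ell=\ln(n/N),\qquad \lambda=\log_2(n/N),\qquad \gamma=\ell^{-1/9},\qquad r=p+2N/\lambda .$$

We assume that $\ell$ exceeds a sufficiently large absolute constant $\ell_0$. The letter $C$ denotes absolute constants that may change from line to line. Entropies are in nats.

### 2.2 Known results

For unrestricted encoders with $N$ bits, the rate-distortion theorem gives an optimal overlap of $(1+o(1))\sqrt{2\ln2\cdot nN}$, when $n\to\infty$ at a fixed rate $N/n$ and the rate then tends to zero [7]. For encoders that are linear over GF(2), the optimal overlap is only $N$, by a theorem of Ancheta [2] that Wu recently extended to biased bits [18].

For isotropic Gaussian data, one layer of $p\le n$ sign units, and a linear decoder, Shevchenko, Kögler, Hassani and Mondelli [15] showed that the least mean squared error per coordinate is $1-2p/(\pi n)$. For non-Gaussian data, including random signs, their later paper [10] evaluates particular encoders and studies gradient descent. It also shows that non-linear decoders can help on sparse data. Melkman et al. [12] bound the sizes of threshold autoencoders that reproduce a given finite set exactly. Slawski and Li [16] analyze the trade-off between bit depth and number of measurements for random measurements and linear recovery.

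Voting on disjoint blocks is a familiar construction. Acharya and Suresh [1] use it to reconstruct a sequence from Hamming distance queries, where it matches a counting bound up to a logarithmic factor. That a sum of $\kappa$ fair bits carries about $\frac12\log_2\kappa$ bits is the basis of the lower bound for coin weighing [8]. To our knowledge, no bound with the correct constant was known for arbitrary threshold encoders on the hypercube with unrestricted decoders, even for one layer.

## 3 The optimal distortion

**Theorem 1** (Neurons and bits) *Let $1\le p\le N$ and $\ell\ge\ell_0$.*

***(1) Upper bound.*** *Every $(p,N)$-encoder $B$ and every decoder $A$ satisfy*
$$\rho(A,B)\le(1+C\gamma)\sqrt{2nr/\pi}.$$

***(2) Construction.*** *Some one-layer $(p,N)$-encoder $B$ and some decoder $A$ satisfy*
$$\rho(A,B)\ge(1-C\gamma)\sqrt{2n\max(p,r-1)/\pi}.$$

***(3) Optimal distortion.*** *If $N/n\to0$, and either $r\to\infty$ or $r/p\to1$, then*
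$$\min_{A,B}E(A,B)=\frac n2-(1+o(1))\sqrt{\frac{nr}{2\pi}} .$$

*Proof* Part (1) is proved in Sections 4 and 5, and (3) follows from (1) and (2). To prove (2), let

$$q=\max\left(0,\left\lfloor\frac{2(N-p-1)}{(1+\gamma)\lambda}\right\rfloor\right),\qquad \kappa=\left\lfloor\frac n{p+q}\right\rfloor .$$

Then $p+q\ge r-1-C\gamma r$. Since $r\le2\max(p,r-1)$, it follows that

$$r/3\le(1-C\gamma)\max(p,r-1)\le p+q\le r .$$

As $2N/\lambda\le r\le2N$, we have $2^\lambda/4\le\kappa\le2\lambda2^\lambda$, and hence

$$\log_2\big(8\sqrt{\lambda\kappa}\big)\le(1+\gamma)\lambda/2. \tag{1}$$

Take $p+q$ disjoint blocks of $\kappa$ coordinates. A block sum $\sigma$ has $\mathbb E|\sigma|\ge(1-C/\kappa)\sqrt{2\kappa/\pi}$. Suppose the decoder fills each block with the sign of its sum, and outputs a constant elsewhere. Its overlap is

$$(p+q)\,\mathbb E|\sigma|\ge(1-C\gamma)\sqrt{2n(p+q)/\pi}. \tag{2}$$

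If $q=0$, then $p$ majority gates supply these signs and we are done.

If $q\ge1$, give majority gates to $p-1$ blocks. Let $\sigma_0,\dots,\sigma_q$ be the remaining block sums, and let the last neuron have weighted sum $\sum_{a=0}^q(2\kappa+1)^a\sigma_a$. Distinct tuples $(\sigma_1,\dots,\sigma_q)$ confine this sum to disjoint intervals, within which it increases with $\sigma_0$.

Let $\mathcal T$ be the set of integer tuples with $\sum_{a=1}^q\sigma_a^2\le\lambda\kappa q$. It has probability at least $1-1/\lambda$, and

$$|\mathcal T|\le e^q\Big(\sum_{z\in\mathbb Z}e^{-z^2/(\lambda\kappa)}\Big)^q\le\big(8\sqrt{\lambda\kappa}\big)^q .$$

Three cut points per tuple in $\mathcal T$ identify the tuple and the sign of $\sigma_0$. The last neuron then has at most $4|\mathcal T|$ levels. By (1), the encoder uses at most $p+1+q(1+\gamma)\lambda/2\le N$ bits. By the Cauchy–Schwarz inequality, tuples outside $\mathcal T$ reduce the overlap (2) by at most $2(q+1)\sqrt{\kappa/\lambda}$, a relative loss of at most $C\gamma$. ∎

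This construction shows why the upper bound cannot be obtained by replacing $x$ with a Gaussian vector. On the hypercube, one weighted sum can hide many others in its digits. The proof must account for every arithmetic effect of this kind, at its exact price in bits.

## 4 Additive observations

In this section we bound the overlap when the input is observed through a noisy sum. Section 5 reduces quantized neurons to this case.

### 4.1 Preliminary results

For a uniform sign $\varepsilon$ and an observation $X$, put

$$\delta(\varepsilon;X)=\mathbb E\big[\mathbb E[\varepsilon\mid X]^2\big].$$

The related quantity $\mathbb E|\mathbb E[\varepsilon\mid X]|$ is the total variation distance between the two conditional laws of $X$. Neither quantity increases when $X$ is processed further. Pinsker's inequality gives

$$\mathbb E\big(\mathbb E[\varepsilon\mid X,X']-\mathbb E[\varepsilon\mid X]\big)^2\le2I(\varepsilon;X'\mid X). \tag{3}$$

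In particular $\delta(\varepsilon;X)\le2I(\varepsilon;X)$. Since the $x_i$ are independent,

$$\sum_i\delta(x_i;X)\le2\sum_iI(x_i;X)\le2I(x;X). \tag{4}$$

Write $S\sim t$ for a random subset of $[n]$ containing each element independently with probability $t$. For every real set function $\Phi$,

$$\frac{d}{dt}\mathbb E_{S\sim t}\Phi(S)=\sum_i\mathbb E_{S\sim t}\big[\Phi(S\cup i)-\Phi(S\setminus i)\big]. \tag{5}$$

Let $\mathbb G=\Gamma\times\mathbb R^d$, where $\Gamma$ is a finite abelian group and $d\ge0$. Fix $v_1,\dots,v_n\in\mathbb G$, and let $Z$ be a standard Gaussian vector in $\mathbb R^d$, independent of $x$. For $0<s\le1$ define

$$Y_{S,s}=\sum_{i\in S}x_iv_i+\sqrt s\,Z,\qquad Y=Y_{[n],1},$$

$$G(t,s)=\mathbb E_{S\sim t}\,I(x;Y_{S,s}),\qquad D(t,s)=\mathbb E_{S\sim t}\sum_{i\in S}\delta(x_i;Y_{S,s}).$$

The chain rule gives $I(x;Y_{S\cup i,s})-I(x;Y_{S\setminus i,s})=I(x_i;Y_{S\cup i,s})$. By (5), $G$ is therefore nondecreasing in $t$, and

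$$\frac{D(t,s)}t=\sum_i\mathbb E_{S\sim t}\,\delta(x_i;Y_{S\cup i,s})\le2\,\partial_tG(t,s). \tag{6}$$

Finally, $I(x;Y_{S,s})$ is the entropy of $Y_{S,s}$, relative to counting measure times Lebesgue measure, minus $\frac d2\ln(2\pi es)$. Adding independent noise cannot lower that entropy, so

$$G(t,s)\le G(t,1)+\tfrac d2\ln(1/s). \tag{7}$$

### 4.2 A bit hidden in a sum

**Lemma 1** *Let $\xi_1,\dots,\xi_L$ be independent symmetric real random variables whose variances $\delta_a$ have sum $V$ and maximum $\delta^*$. Then $\mathbb E|\sum_a\xi_a|\le\sqrt{2V/\pi}+2\sqrt{\delta^*}$.*

*Proof* We may assume $\delta^*>0$. If $\varphi$ is the characteristic function of the sum, then

$$\mathbb E\Big|\sum_a\xi_a\Big|=\frac2\pi\int_0^\infty\frac{1-\varphi(\omega)}{\omega^2}\,d\omega .$$

For $\omega\le1/\sqrt{\delta^*}$, use $\mathbb E\cos(\omega\xi_a)\ge1-\delta_a\omega^2/2$ and the inequality $1-y\ge e^{-y-y^2}$ on $[0,1/2]$. They give

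$$\varphi(\omega)\ge e^{-V\omega^2/2}\big(1-V\delta^*\omega^4/4\big).$$

This range therefore contributes at most $\sqrt{2V/\pi}+\delta^*/\sqrt{8\pi V}$. The remaining range contributes at most $4\sqrt{\delta^*}/\pi$. Since $V\ge\delta^*$, the lemma follows. ∎

The next lemma says that adding $L$ independent noises weakens the evidence about a bit by a factor $\sqrt L$, with the Gaussian constant. It is an analogue of the Fisher information inequalities of Stam [17] and of Madiman and Barron [11]. Those inequalities distribute an infinitesimal shift among the summands. A discrete shift cannot be divided, so we write the bit as a sum of $L$ signs instead.

**Lemma 2** *Let $L$ be odd and $v\in\mathbb G$. Let $W_1,\dots,W_L$ be independent symmetric random elements of $\mathbb G$, and let $\varepsilon$ be an independent uniform sign. Suppose that the numbers $\delta_a=\delta(\varepsilon;\varepsilon v+W_a)$ have mean $\bar\delta\le1/2$ and maximum $\delta^*$. Then*

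$$\mathbb E\Big|\mathbb E\Big[\varepsilon\,\Big|\,\varepsilon v+\sum_aW_a\Big]\Big|\le\sqrt{\frac{2\bar\delta}{\pi L}}+\frac{2\sqrt{\delta^*}}L+\sqrt{\frac{5\bar\delta^3}L}.$$

*Proof* Given $\varepsilon$, draw $(\varepsilon_1,\dots,\varepsilon_L)$ uniformly among the sign vectors with sum $\varepsilon$, and put $X_a=\varepsilon_av+W_a$. Then $\sum_aX_a=\varepsilon v+\sum_aW_a$. It is thus enough to bound the total variation distance $\tau$ between the two conditional laws of $(X_1,\dots,X_L)$.

Let $\nu_a$ be the average of the laws of $v+W_a$ and $-v+W_a$. Write the densities of these two laws with respect to $\nu_a$ as $1+\xi_a$ and $1-\xi_a$. Under $\nu=\bigotimes_a\nu_a$, the $\xi_a$ are independent and symmetric, with variances $\delta_a$.

Put $\xi_J=\prod_{a\in J}\xi_a$ and $\alpha_k=\mathbb E[\varepsilon_1\cdots\varepsilon_k\mid\varepsilon=1]$. Given $\varepsilon=\pm1$, the density of $(X_1,\dots,X_L)$ with respect to $\nu$ is $\sum_J(\pm1)^{|J|}\alpha_{|J|}\xi_J$. The even terms cancel in the difference, so

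$$\tau=\mathbb E_\nu\Big|\sum_{|J|\text{ odd}}\alpha_{|J|}\xi_J\Big|.$$

We have $\alpha_1=1/L$. By Lemma 1, the terms with $|J|=1$ contribute at most the first two terms of the claimed bound.

For the others, write $L=2m+1$. A sign vector with sum 1 has $m+1$ positive entries, so

$$\sum_k\binom Lk\alpha_kz^k=(1+z)^{m+1}(1-z)^m=(1+z)(1-z^2)^m.$$

For $k=2j+1$ this gives $\binom Lk|\alpha_k|=\binom mj$. Also $\binom Lk=\frac Lk\binom{2m}{2j}\ge\frac Lk\binom mj^2$. Hence $\binom Lk\alpha_k^2\le k/L$.

The $\xi_J$ are orthogonal, and Maclaurin's inequality gives $\sum_{|J|=k}\prod_{a\in J}\delta_a\le\binom Lk\bar\delta^k$. The sum of the terms with $|J|\ge3$ therefore has second moment at most

$$\frac1L\sum_{k=3,5,\dots}k\bar\delta^k\le\frac{5\bar\delta^3}L .$$

The triangle inequality completes the proof. ∎

### 4.3 The overlap obtained from an additive observation

**Proposition 1** *Let $\hat x$ be a function of $x$ with values in $\mathbb H^n$ and $H(\hat x)\le N$. Put $r^*=d+\frac2\ell G(e^{-\gamma\ell},1)$. Then*

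$$\mathbb E\langle x,\hat x\rangle\le(1+C\gamma)\sqrt{2nr^*/\pi}+\sqrt{2nH(\hat x\mid Y)/\gamma}.$$

*Proof* **(1) Choice of scale.** Put $s=e^{-(1-\gamma)\ell}$. By (6) and (7),

$$\int_s^{e^{-\gamma\ell}}D(t,s)\frac{dt}t\le2G(e^{-\gamma\ell},1)+d\ln(1/s)\le\ell r^*.$$

The interval has logarithmic length $(1-2\gamma)\ell$. We can thus fix $t\in[s,e^{-\gamma\ell}]$ such that

$$D:=D(t,s)\le r^*/(1-2\gamma). \tag{8}$$

**(2) A random partition.** Give each coordinate an independent uniform label in $[0,1]$, and draw $u$ uniformly in $[0,\gamma]$. Let $U$ be the set of coordinates with label below $u$. For $1\le a\le K=\lfloor(1-\gamma)/t\rfloor$, let $S_a$ be the set with label in $(\gamma+(a-1)t,\gamma+at]$. These sets are disjoint, and $S_a\sim t$. We argue for fixed sets and then average over them.

Let $\delta_{ia}=\delta(x_i;Y_{S_a\cup i,s})$ and $\delta_i=K^{-1}\sum_a\delta_{ia}$. By (6), the average of $\sum_i\delta_i$ is $D/t$. Call $i$ *exceptional* if $\delta_i>\gamma$, and let $F$ be the set of exceptional coordinates.

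**(3) Exceptional coordinates.** By (4) and the Cauchy–Schwarz inequality,

$$\sum_{i\in F}\mathbb E\,x_i\hat x_i\le\sqrt{2|F|N}.$$

The average of $|F|$ is at most $D/(\gamma t)\le2r^*ne^{-\gamma\ell}/(\gamma N)$. On average, these coordinates contribute at most

$$2\sqrt{nr^*e^{-\gamma\ell}/\gamma}\le\gamma\sqrt{nr^*}.$$

**(4) The other coordinates.** We have $\mathbb E\,x_i\hat x_i\le\mathbb E|\mathbb E[x_i\mid\hat x,Y,x_{U\setminus i}]|$. By (3),

$$\mathbb E\,x_i\hat x_i\le\mathbb E\big|\mathbb E[x_i\mid Y,x_{U\setminus i}]\big|+\sqrt{2I(x_i;\hat x\mid Y,x_{U\setminus i})}. \tag{9}$$

Let $L$ be the largest odd integer not exceeding $(1-\gamma)K$. Then $1-C\gamma\le Lt\le1$, and so $Ls\le1$. For $i\notin F$, select the $L$ indices $a$ with the smallest $\delta_{ia}$. The selected values have mean at most $\delta_i\le\gamma$ and maximum at most $K\delta_i/(K-L)\le\delta_i/\gamma$.

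Subtract from $Y$ the known contribution of $x_{U\setminus i}$. What remains is independent of $x_{U\setminus i}$ and can be represented as

$$x_iv_i+\sum_{a\text{ selected}}\Big(\sum_{j\in S_a\setminus i}x_jv_j+\sqrt s\,Z_a\Big)+W.$$

Here the $Z_a$ are independent standard Gaussian vectors. The term $W$, which is independent of the others, collects the unused coordinates and Gaussian noise of variance $1-Ls$. Removing $W$ can only increase the first term of (9). By Lemma 2, that term is at most

$$\sqrt{\frac{\delta_i}L}\left(\sqrt{\frac2\pi}+\frac2{\sqrt{\gamma L}}+\sqrt5\,\gamma\right)\le(1+C\gamma)\sqrt{\frac{2t\delta_i}\pi}.$$

Sum over $i\notin F$ and average. The Cauchy–Schwarz inequality and (8) bound the result by $(1+C\gamma)\sqrt{2nr^*/\pi}$.

**(5) Information not contained in $Y$.** For the second term of (9) we use the device of conditioning on random coordinates [13, 14]. Let

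$$\psi(u)=\mathbb E_{U\sim u}I(x_U;\hat x\mid Y).$$

By (5) and the chain rule, $\psi'(u)=\sum_i\mathbb E_{U\sim u}I(x_i;\hat x\mid Y,x_{U\setminus i})$. Since $0\le\psi\le H(\hat x\mid Y)$, the mean of $\psi'$ over $[0,\gamma]$ is at most $H(\hat x\mid Y)/\gamma$. The second terms of (9) thus sum to at most $\sqrt{2nH(\hat x\mid Y)/\gamma}$ on average. Adding the three contributions proves the proposition. ∎

## 5 From neurons to additive observations

We now replace the quantizer of each neuron by Gaussian noise. The noise must be small enough that $Y$ almost determines $h$. At the same time, $Y$ must not carry appreciably more information than $h$ does. These requirements are compatible because the information content of each coordinate of $Y$ fluctuates little.

### 5.1 Fluctuations of information

Take $\mathbb G=\mathbb R^p$, fix $S\subseteq[n]$, and write $X=Y_{S,1}$. Let $f_j$ be the density of the first $j$ coordinates of $X$, viewed as a function on $\mathbb R^p$, with $f_0=1$. Define

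$$\iota_j=-\ln\frac{f_j(X)}{f_{j-1}(X)},\qquad D_S=\sum_{i\in S}\delta(x_i;X).$$

Poincaré inequalities have been used to bound the variance of the total information content of random walks on groups [5, 9]. We need a version that controls all the successive increments together, in terms of $D_S$.

**Lemma 3** $\sum_{j=1}^p\operatorname{Var}(\iota_j)\le p+6D_S$.

*Proof* View $\iota_j$ as a function of $(x,Z)$. The Efron–Stein and Gaussian Poincaré inequalities [6] give

$$\operatorname{Var}(\iota_j)\le\mathbb E\|\nabla_Z\iota_j\|^2+\frac14\sum_{i\in S}\mathbb E\big(\iota_j|_{x_i=1}-\iota_j|_{x_i=-1}\big)^2. \tag{10}$$

Differentiating the Gaussian mixture $f_j$ shows that $-\nabla\ln f_j(X)=\mathbb E[Z\mid X_1,\dots,X_j]$. The vectors $\nabla_Z\iota_j$ are therefore the increments of a martingale. Their second moments sum to $\mathbb E\|\mathbb E[Z\mid X]\|^2\le p$.

Now fix $i\in S$. Let $X^0=X-x_iv_i$, and let $f_j^0$ be the density of its first $j$ coordinates. Put

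$$M_j^\pm=\frac12\left(1+\frac{f_j^0(X^0\pm2v_i)}{f_j^0(X^0)}\right).$$

Likelihood ratios form a martingale. So for each sign, $M_j=M_j^\pm$ is a martingale with $M_0=1$ and $M_j\ge1/2$. Moreover $f_j(X^0\pm v_i)=f_j^0(X^0)M_j^\pm$. The contribution of $i$ to (10), summed over $j$, is thus at most

$$\frac12\sum_\pm\sum_j\mathbb E\ln^2\frac{M_j^\pm}{M_{j-1}^\pm}. \tag{11}$$

Fix a sign and let $w=\sqrt{M_j/M_{j-1}}$. We have $\ln^2w\le(1-w)^2/w$ and $1/w\le\sqrt{2M_{j-1}}$. Using the martingale property,

$$\mathbb E\ln^2\frac{M_j}{M_{j-1}}\le4\sqrt2\,\mathbb E\big[\sqrt{M_{j-1}}(1-w)^2\big]=8\sqrt2\,\big(\mathbb E\sqrt{M_{j-1}}-\mathbb E\sqrt{M_j}\big).$$

The right side telescopes to

$$4\sqrt2\,\mathbb E\big(\sqrt{M_p}-1\big)^2\le4\sqrt2\,\mathbb E\frac{(M_p-1)^2}{M_p}=4\sqrt2\,\delta(x_i;X).$$

The last equality follows by a translation from $\delta(x_i;X)=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}$, where $f_\pm(y)=f_p^0(y\mp v_i)$. Hence (11) is at most $6\,\delta(x_i;X)$. Summing over $i$ proves the lemma. ∎

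### 5.2 Replacing the quantizers by noise

**Proposition 2** *For every $(p,N)$-encoder there are $v_1,\dots,v_n\in\mathbb R^p$ such that*

$$H(h\mid Y)\le C\gamma^3r\qquad\text{and}\qquad G(e^{-\gamma\ell},1)\le N\ln2+C\gamma\ell r.$$

*Proof* Put $\eta=\gamma^3/\ell$ and $T=2\sqrt{\ln(1/\eta)}$, so that $\mathbb P(|Z_j|\ge T)\le\eta^2$. Note that $p\le r$ and $N\le\ell r$.

**(1) Normalization.** Each $\langle c_j,x\rangle$ takes finitely many values. Without changing $h$, we may therefore assume that every partition has at least one cut point and that no cut point equals one of these values. Let $\mu_j>0$ be the distance from $\langle c_j,x\rangle$ to the nearest cut point of the partition selected by $h_{<j}$. Multiply $c_j$ and all the cut points of neuron $j$ by one positive constant, chosen so that

$$\mathbb P(\mu_j<T)\le\eta\le\mathbb P(\mu_j\le T).$$

Let $b_j=1$ if $\mu_j<T$ and $b_j=0$ if $\mu_j>T$. If $\mu_j=T$, decide $b_j$ by an independent coin chosen to make $\mathbb P(b_j=1)=\eta$. The $b_j$ are independent of $Z$.

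Take $v_i=(c_{1i},\dots,c_{pi})$, so that the $j$th coordinate of $Y$ is $Y_j=\langle c_j,x\rangle+Z_j$.

**(2) The first inequality.** If $b_j=0$ and $|Z_j|<T$, then $Y_j$ lies in the same interval as $\langle c_j,x\rangle$. Thus $h_j$ can be predicted from $(h_{<j},Y)$ with error probability at most $2\eta$. Fano's inequality and the chain rule give

$$H(h\mid Y)\le Cp\eta\ln(1/\eta)+2\eta N\le C\gamma^3r.$$

**(3) A coding inequality.** Fix $S$ and use the notation of Section 5.1. Let $f(y_j\mid y_{<j})$ be the conditional density of $Y_j$ given $Y_{<j}$ and $x_{S^c}$. Since $Y-X$ is a function of $x_{S^c}$, we have $f(Y_j\mid Y_{<j})=e^{-\iota_j}$.

When $b_j=1$, the value $Y_j$ is close to one of few cut points and so has a short description. To use this, suppose that $x_{S^c}$, $h_{<j}$ and $y_{<j}$ are given, and let $I_a$ be the intervals of the selected partition. Define

$$Q_j(0,a,y)=(1-\eta)\,f(y\mid y_{<j})\Big[(1-\eta^2)\mathbf 1\{y\in I_a\}+\frac{\eta^2}{k_j}\Big],$$

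$$Q_j(1,a,y)=\frac{\eta}{4Tk_j}\exp\big(-\operatorname{dist}(y,\partial I_a)/T\big).$$

Summed over $a$ and integrated over $y$, these have masses at most $1-\eta$ and $\eta$. For each $x_{S^c}$, the product $\prod_jQ_j$ is therefore a sub-probability density in $(b,h,y)$. Bounding its value at the realized $(b,h)$ by the sum over all values, we obtain

$$\mathbb E\prod_j\frac{Q_j(b_j,h_j,Y_j)}{f(Y_j\mid Y_{<j})}\le1.$$

By Jensen's inequality, the variables $R_j=-\ln Q_j(b_j,h_j,Y_j)-\iota_j$ satisfy $\sum_j\mathbb ER_j\ge0$. On the other hand,

$$R_j\le\begin{cases}C\eta+\mathbf 1\{|Z_j|\ge T\}\ln(k_j/\eta^2)&\text{if }b_j=0,\\[2pt] \ln(4Tk_j/\eta)+1+|Z_j|/T-\iota_j&\text{if }b_j=1.\end{cases}$$

Taking expectations and summing gives

$$\sum_j\mathbb E[b_j\iota_j]\le\eta(1+\eta)N\ln2+C\eta p\ln\ell .$$

By the Cauchy–Schwarz inequality, $\mathbb E[b_j\iota_j]\ge\eta\,\mathbb E\iota_j-\sqrt{\eta\operatorname{Var}(\iota_j)}$. Also $\sum_j\mathbb E\iota_j=I(x;X)+\frac p2\ln(2\pi e)\ge I(x;X)$. Dividing by $\eta$ and applying Lemma 3, we find that for every $S$,

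$$I(x;Y_{S,1})\le(1+\eta)N\ln2+Cp\ln\ell+\sqrt{p(p+6D_S)/\eta}. \tag{12}$$

**(4) The second inequality.** First take $S=[n]$ in (12), and use $D_S\le2I(x;Y)$ from (4). Solving for $I(x;Y)$ gives the crude bound

$$G(1,1)\le C(N+p/\eta)\le C\ell r/\gamma^3.$$

By (6), $\int_{e^{-\gamma\ell}}^1D(t,1)\,dt/t\le2G(1,1)$. Hence some $t\in[e^{-\gamma\ell},1]$ has $D(t,1)\le Cr/\gamma^4$.

Now average (12) over $S\sim t$, using the concavity of the square root:

$$G(e^{-\gamma\ell},1)\le G(t,1)\le(1+\eta)N\ln2+Cp\ln\ell+Cr\sqrt{\ell/\gamma^7}.$$

Since $\ell=\gamma^{-9}$, we have $\sqrt{\ell/\gamma^7}=\gamma\ell$. The terms $\eta N$ and $p\ln\ell$ are also at most $\gamma\ell r$. ∎

### 5.3 The upper bound

*Proof of Theorem 1(1)* Take the vectors $v_i$ from Proposition 2. Apply Proposition 1 with $\Gamma$ trivial, $d=p$ and $\hat x=A(h)$. We have $H(\hat x)\le N\ln2$ and $H(\hat x\mid Y)\le C\gamma^3r$, while

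$$r^*\le p+\frac{2N\ln2}\ell+C\gamma r=(1+C\gamma)r.$$

Therefore $\rho(A,B)\le(1+C\gamma)\sqrt{2nr/\pi}+C\gamma\sqrt{nr}$, as required. ∎

## 6 Linear encoders over finite fields and groups

A *linear encoder* into a finite abelian group $\Gamma$ is a map $B(x)=\sum_{i:x_i=1}g_i$, with $g_1,\dots,g_n\in\Gamma$. This includes every matrix over a finite field, applied to inputs written with 0s and 1s. Over GF(2), a linear encoder with $N$ bits has overlap at most $N$ [2]. Larger fields do much better, but no group reaches the order $\sqrt{nN}$ of the unrestricted autoencoder.

**Theorem 2** (Linear encoders) *Let $N\ge1$, $\ell\ge\ell_0$ and $r_0=2N/\lambda$.*

***(1) Upper bound.*** *Every linear encoder into an abelian group of order at most $2^N$, with any decoder, has overlap at most $(1+C\gamma)\sqrt{2nr_0/\pi}$.*

***(2) Construction.*** *If $r_0\ge2$, some linear encoder into a vector space of order at most $2^N$ over a prime field has, with a suitable decoder, overlap at least $(1-C\gamma)\sqrt{2n(r_0-1)/\pi}$.*

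*Proof* (1) Embed each cyclic factor $\mathbb Z_k$ of $\Gamma$ in $\mathbb Z_{2k}$. In the larger group we can write $g_i=2v_i$, and then $B(x)$ differs from $Y=\sum_ix_iv_i$ by a constant. Apply Proposition 1 with $d=0$. Here $H(\hat x\mid Y)=0$. Each $Y_{S,1}$ takes at most $2^N$ values, so $G(t,1)\le N\ln2$ and $r^*\le r_0$.

(2) Take $q=\lfloor r_0/(1+\gamma)\rfloor$ blocks of size $\kappa=\lfloor n/q\rfloor$. Then $q\ge(1-2\gamma)(r_0-1)\ge r_0/3$, so $\kappa\le2\lambda2^\lambda$ and inequality (1) holds. Choose a prime $P$ with $2\sqrt{\lambda\kappa}<P\le8\sqrt{\lambda\kappa}$, and record the number of positive entries of each block modulo $P$. This encoder is linear over $\mathrm{GF}(P)$, and $P^q\le2^N$.

The residue identifies a block sum $\sigma$ whenever $|\sigma|\le\sqrt{\lambda\kappa}$, which fails with probability at most $1/\lambda$. Decoding each block by the sign of its sum gives overlap at least $q\big(\mathbb E|\sigma|-2\sqrt{\kappa/\lambda}\big)$, which is enough. ∎

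## 7 Discussion and conclusion

We close with three consequences of Theorem 1 and some questions that remain open.

### 7.1 Threshold gate autoencoders

**Corollary 1** (Majority is asymptotically optimal) *Let $p/n\to0$. Among all encoders made of $p$ threshold gates, with any depth, wiring and real weights, and all decoders, the least distortion on uniform data is*

$$\frac n2-(1+o(1))\sqrt{\frac{np}{2\pi}}.$$

*This value is attained by the $n/p/n$ threshold gate autoencoder that replaces each of $p$ disjoint blocks of size $\lfloor n/p\rfloor$ by its majority.*

*Proof* Take $N=p$ in Theorem 1. Then $r/p\to1$, and the construction has $q=0$. ∎

Compare this with the unrestricted value in Section 2.2. At every sufficiently small fixed rate $R$, encoders with $Rn$ threshold gates stay a positive distance per coordinate away from the rate-distortion bound. As the rate tends to zero, matching an unrestricted Boolean autoencoder takes $\pi\ln2\approx2.18$ times as many gates as that autoencoder has hidden units. In a layered network only the first layer reads the input, so this bound on its width holds however large the later layers are.

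### 7.2 The role of precision

**Corollary 2** (Precision) *Let $p/n\to0$, and let each of the $p$ neurons have at most $2^b$ levels, where $b\ge1$. If $b=o(\log(n/p))$, the optimal overlap on uniform data is $(1+o(1))\sqrt{2np/\pi}$, as it is for $b=1$. If $b\ge2\log_2(n/p)$, it is at least $2-o(1)$ times this value.*

*Proof* In the first case take $N=pb$, so that $N/n\to0$ and $r/p\to1$. In the second, divide the coordinates into $p$ groups of size $\lfloor n/p\rfloor$. Apply Theorem 1(2) to each group, with one neuron and $2\log_2(n/p)$ bits. For these parameters $r-1\ge4$. ∎

A count of bits would allow the overlap to grow like $\sqrt b$. In fact, extra precision has no effect on the leading term until $b$ is of order $\log(n/p)$.

### 7.3 Finite training sets

The problem in [3] is posed for a training set, typically of polynomial size. Corollary 1 carries over to that setting.

**Corollary 3** (Random training sets) *Draw $m$ independent uniform training vectors, where $m/n^3\to\infty$ and $p/n\to0$. With probability tending to one, the least average training distortion of an $n/p/n$ threshold gate autoencoder is $n/2-(1+o(1))\sqrt{np/(2\pi)}$.*

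*Proof* There are at most $2^{k^2+1}$ threshold functions of $k$ bits, and hence at most $2^{4pn^2}$ such autoencoders. Fix $\epsilon>0$. For each autoencoder, Hoeffding's inequality bounds the probability that training and expected distortion differ by more than $\epsilon\sqrt{np}$ by $2\exp(-2\epsilon^2mp/n)$. A union bound and Corollary 1 complete the proof. ∎

### 7.4 Open questions

Our results concern uniform data, low rates, and weight vectors fixed in advance. They leave open:

1. The exact optimum for threshold gate autoencoders at a fixed rate.
2. The optimum when every neuron has the same precision $b=\Theta(\log(n/p))$. Our construction distributes the bits unevenly.
3. The effect of bounding the weights, which are exponentially large in $q$ in our construction.
4. Encoders in which the weight vectors also depend on earlier outputs, as in tree-structured quantizers.
5. The corresponding laws for biased or correlated data.
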